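# Long-Run Sequential Rationality without a Prior in Reactive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with finitely many actions and observations discounts future payoffs, has no prior, and faces an environment that may react to her actions in any way. We prove that she has a strategy that is sequentially rational in the long run. Almost surely, in every limit of the joint empirical distribution of her own and the environment's continuation strategies, her strategy is a Bayesian best reply among all strategies, even after her own mistakes. We also find how fast the average gain from switching to any other strategy can be made to vanish. With $K$ actions, $L$ states and a fixed discount factor $\delta$, the best guarantee over $T$ dates is $T^{-\kappa}$, where $\kappa=\min\{1/2,\ \ln(1/\delta)/\ln(KL/\delta)\}$. This rate is attainable after every history and, for worst-case payoffs, cannot be improved, both up to logarithmic factors. We obtain the corresponding rate for a finite set of experts as well.

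## 1 Introduction

A firm's prices change the behavior of its rivals, and a lender's decisions change that of her borrowers. Someone in this position who considers abandoning her strategy must ask how the environment would respond to the new one. A Bayesian answers by consulting her prior. We ask how much of the Bayesian's sequential rationality is available to someone who has none.

Schlag and Zapechelnyuk (2009) pose the problem for a decision maker, Agent, who discounts future payoffs and faces an unknown strategy of Nature. They require that after no history would she gain more than $\varepsilon$ by switching to one of finitely many experts. Their definition lets Nature react to Agent. Their proof, however, evaluates the experts along the states that occur under Agent's own strategy, and so leaves Nature's reaction out. Once the reaction is counted the requirement cannot be met, since an early action may have irreversible consequences (Schlag and Zapechelnyuk, 2012; Arora, Dekel and Tewari, 2012).

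We keep the reaction, leave Nature unrestricted, and average over the dates at which Agent contemplates a switch. At each date, record the continuation strategies of Agent and of Nature. Nature's continuation strategy includes its response to everything Agent might do, and Agent never observes it. Our first result is that Agent can ensure the following in the long run. On the dates at which her continuation strategy is $\sigma$, the strategy $\sigma$ is Bayesian optimal against the empirical distribution of Nature's continuation strategies. It is optimal among all strategies, and it remains so after any finite sequence of her own mistakes. In effect she has a correct prior, without having formed one.

Our second result concerns speed. We determine the exact exponent at which the average gain from switching to the best of all strategies can be made to vanish, for worst-case payoffs. The usual square-root rate survives, up to logarithms, precisely when $\delta KL\le1$. Our third result does the same for $N$ experts. Their number matters at most logarithmically if $\delta K\le1$. Otherwise, over long horizons, it enters through an explicit power of $N$.

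The paper differs from earlier work in three respects.

The first is the absence of assumptions on Nature. Existing guarantees that account for reactions require that Nature forgives or forgets (de Farias and Megiddo, 2006; Ryabko and Hutter, 2008; Arora, Dekel and Tewari, 2012; Liu, Ozdaglar, Yu and Zhang, 2026), or that it is compatible with a prior or a given class of models (Kalai and Lehrer, 1993; Lattimore and Hutter, 2011; Lattimore, Hutter and Sunehag, 2013; Leike, 2016). Averaging discounted continuation values over dates is itself not new. Lattimore and Hutter (2011) use it, as do Liu and Su (2020) for finite Markov decision problems. Closest to us, Elelimy, Szepesvari, White and Bowling (2025) propose such an average as a criterion for arbitrary environments and show how to estimate it.

The second is the notion of rationality. Calibration and conditional regret (Foster and Vohra, 1997; Hart and Mas-Colell, 2000; Lehrer, 2003) make each *action* a myopic best reply to the empirical distribution of states. We obtain the analogous property for entire *strategies*. The difficulty is that Agent's value at a given date depends on what she does later, when she must serve the objectives of later dates.

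The third is the role of forgetting. Our strategy holds a running lottery among past proposals for how to continue, in which old tickets lose weight. When they lose weight at exactly the rate at which Agent discounts the future, the objectives of all dates can be reconciled.

Section 2 gives an example and Section 3 the model. Section 4 presents the strategy and the main result. Sections 5 and 6 examine the roles of the discount factor and of the number of experts. Section 7 turns to games and Section 8 concludes. The longer proofs are in Appendix A.

## 2 Motivational Example

A firm charges a high price ($a=1$) or a low price ($a=0$). Its rival's price $\omega\in\{0,1\}$ copies the firm's price from the previous period. The firm earns $u(a,\omega)=(1-a+2\omega)/3$.

The low price is better in each state. So regret matching, with any degree of forgetting, charges it from period 2 on and earns $1/3$ from period 3 on. At every one of these dates, a permanent switch to the high price would be worth $2\delta/3$. A patient firm thus wishes to abandon its strategy all the time, although its foregone payoffs show no reason to.

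This failure is systematic, and we shall remove it. Other failures are unavoidable. Suppose that Nature fixes a sequence $y_1,y_2,\ldots$ of actions, and pays 1 in period $t+1$ if $a_t=y_t$ and 0 otherwise. Let the sequence be drawn uniformly. Then at each date $t$, switching to the constant action $y_t$ gains $(1-\delta)\delta/2$ in expectation, whatever the firm's strategy. So the alternative strategy cannot be chosen freely date by date. It must be held fixed over dates that Agent can identify.

## 3 Preliminaries

In each period $t=1,2,\ldots$ Agent chooses an action $a_t\in A$, observes a state $\omega_t\in\Omega$ and receives $u_t=u(a_t,\omega_t)\in[0,1]$. The sets are finite, with $K=|A|\ge2$ and $L=|\Omega|\ge2$. Let $\mathcal H$ be the set of finite histories of actions and states. We write $h_t$ for the history through period $t$, $hg$ for $h$ followed by $g$, and $|g|$ for the length of $g$.

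A strategy of Agent is a map $p:\mathcal H\to\Delta(A)$. A strategy of Nature is a map $q:\mathcal H\times A\to\Delta(\Omega)$. Dependence on the current action allows $\omega_t$ to be a mere signal, such as Agent's own payoff. Our lower bounds do not use this dependence. The two strategy sets, $\Sigma$ and $\mathcal Q$, are compact and metrizable in the product topology.

The *continuation* of $p$ after $h$ is the strategy $p|h:g\mapsto p(hg)$, and $q|h$ is defined likewise. Let $p[g]$ be the product of the probabilities that $p$ assigns to the successive actions in $g$, and let $q[g]$ be the corresponding product for the states. Thus $g$ has probability $p[g]q[g]$.

Fix $\delta\in(0,1)$ and put $w_i=(1-\delta)\delta^i$. Agent's utility is the continuous function
$$U(p,q)=E\sum_{i\ge0}w_iu_{i+1}.$$
Her *gain* from switching to $\tau\in\Sigma$ after history $h$ is
$$G(\tau|h)=U(\tau,q|h)-U(p|h,q|h).$$
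This includes Nature's full reaction to the switch.

A *plan* is a map $\pi:\mathcal H\to\Sigma$ that proposes a way to continue after each history. A strategy $\tau$ defines the constant plan $\pi(h)=\tau$. An expert $p^j\in\Sigma$, whose strategy Agent knows, defines the plan $\pi^j(h)=p^j|h$. A *selection rule* is a map $c:\mathcal H\to[0,1]$ that weights dates, as in Lehrer (2003). A *deviation* is a pair $(c,\pi)$. Its *regret* over the $T$ dates that follow a history $h=h_{t_0-1}$ is
$$R_T(c,\pi|h)=\frac1T\,E\sum_{t=t_0}^{t_0+T-1}c(h_{t-1})\,G\big(\pi(h_{t-1})\,\big|\,h_{t-1}\big).$$
The expectation is taken under $p|h$ and $q|h$, so it is defined for every $h$.

Finally, fix any statistic $\chi:\mathcal H\to X$ with values in a compact metric space. It records whatever else Agent wishes to condition on, such as recent events, and it may be constant. Let $\mu_T$ be the empirical distribution on $X\times\Sigma\times\mathcal Q$ of the triples
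$$\big(\chi(h_{t-1}),\ p|h_{t-1},\ q|h_{t-1}\big),\qquad t=1,\ldots,T.$$
We call a distribution $\mu$ on $X\times\Sigma\times\mathcal Q$ *sequentially rational* if, for $\mu$-almost every $(x,\sigma)$,
$$\int\rho[g]\,\big(U(\sigma|g,\rho|g)-U(\tau,\rho|g)\big)\,\mu(d\rho\,|\,x,\sigma)\ge0\quad\text{for all }g\in\mathcal H,\ \tau\in\Sigma.\tag{1}$$

The factor $\rho[g]$ is the likelihood in Bayes' rule. So (1) says that $\sigma$ is optimal under the prior $\mu(\cdot|x,\sigma)$ after every history at which the posterior is defined. This includes histories whose actions $\sigma$ would never choose.

## 4 Handing Over Control

Our main result is the following.

**Theorem 1** *For all finite $A$ and $\Omega$, and every $u$, $\delta$ and $\chi$, Agent has a strategy $p$ with this property. For every strategy of Nature and every initial history, almost surely every weak limit point of $(\mu_T)$ is sequentially rational.*

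The strategy is assembled from a rule that deals with a finite set $D$ of deviations $d=(c_d,\pi_d)$. At each date $t$ Agent holds weights $\lambda_t\in\Delta(D)$ computed from the past. She keeps a discounted stock of lottery tickets,
$$e_0=1,\qquad e_t=\delta e_{t-1}+(1-\delta)\sum_{d\in D}\lambda_t(d)c_d(h_{t-1}).\tag{2}$$
Note that $0<e_t\le1$. Her actions are chosen by an *incumbent*, initially one that randomizes uniformly. At the start of period $t$:

- with probability $\delta e_{t-1}/e_t$ the incumbent stays;
- with probability $(1-\delta)\lambda_t(d)c_d(h_{t-1})/e_t$ the pair $(t,d)$ becomes the incumbent and starts to play $\pi_d(h_{t-1})$.

We call this the *lottery rule*. The probabilities of staying telescope. Hence an incumbent's realized payoffs, weighted by $e_t$, add up in expectation to the discounted value of its plan, weighted by $\lambda c$. By (2), the same weighted payoffs also add up to Agent's own continuation values. So the $\lambda$-weighted gains cancel over time, up to boundary terms, whatever Nature does. It remains to move the weights toward the deviations that gain most.

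To do this efficiently we group deviations that begin alike. A *hierarchy of depth $n$* is a sequence $P_0,\ldots,P_{n-1}$ of successively finer partitions of $D$, the last into singletons. Deviations in one cell of $P_m$ must have the same selection rule, and their plans must agree for the first $m+1$ periods after every starting history.

**Proposition 1** *Let $T\ge2$. Suppose that $D$ has a hierarchy of depth $n$ and involves at most $N$ different plans, each of which always gives every action positive probability. Put*
$$\Lambda_m=\ln(T|P_m|)+2,\qquad B_m=\sum_{i=m}^{n-1}\delta^i\min\{K^{i+1},N\}.$$
*With the weights defined in Appendix A.1, the lottery rule satisfies, for every $q$, every $h$ and every $d\in D$,*
$$R_T(c_d,\pi_d|h)\le3n\sum_{m=0}^{n-1}\sqrt{\frac{\Lambda_mB_m}{T}}+2\delta^n+\frac{2}{(1-\delta)T}.\tag{3}$$

Two more ideas lead from here to Theorem 1. To obtain optimality after mistakes, Agent trembles with slowly vanishing probability, and selection rules magnify the dates that follow a tremble. To obtain optimality conditional on her continuation strategy, the selection rules must refer to the very strategy being constructed. A fixed point resolves this circularity.

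Theorem 1 also gives optimality at almost every date against environments that Agent has thought of in advance. This is the kind of guarantee studied by Lattimore and Hutter (2011) and Leike (2016). Here it comes together with (1) against all other environments.

**Corollary 1** *Given $q^1,q^2,\ldots\in\mathcal Q$, let $\chi(h)=(q^i|h)_{i\ge1}$. If Nature uses some $q^i$, then almost surely $\frac1T\sum_{t\le T}\max_\tau G(\tau|h_{t-1})\to0$.*

**Proof.** Every limit point is supported on the closed set $\{\rho=x_i\}$. By (1) with $g$ empty, the continuous function $\max_\tau U(\tau,\rho)-U(\sigma,\rho)$ has integral zero under each of them. **End of Proof.**

## 5 The Role of the Discount Factor

We now ask how many dates Agent needs in order to compete with all strategies at once. For $x>1$ define
$$\kappa(x)=\min\left\{\frac12,\ \frac{\ln(1/\delta)}{\ln(x/\delta)}\right\}.$$
In upper bounds, $C$ denotes a constant that depends only on $K$, $L$ and $\delta$. In lower bounds, constants may also depend on $u$.

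**Theorem 2** *Let $T\ge3$.*

*(i) For every $u$ and any $M$ selection rules, Agent has a strategy such that*
$$R_T(c,\tau|h)\le C(\ln T)^{5/2}\sqrt{\ln(MT)}\ T^{-\kappa(KL)}$$
*for every $q$, every history $h$, each of these rules $c$, and every $\tau\in\Sigma$.*

*(ii) Suppose that $u$ depends only on the state and is not constant. For every strategy of Agent there exist $q$ and $\tau$ such that*
$$R_T(1,\tau|\varnothing)\ge C^{-1}(\ln T)^{-C}\,T^{-\kappa(KL)}.$$

The lower bound selects all dates and starts from the empty history. So conditioning on selected dates, and insisting on the guarantee after every history, cost nothing in the exponent.

The threshold $\delta KL=1$ has a simple explanation. There are $(KL)^n$ ways for the next $n$ periods to unfold, and Nature can hide an opportunity at the end of each. An informed strategy values such an opportunity at about $\delta^n$. Agent can forgo this amount at each of $T$ dates, or she can bear a cost of order $(KL)^n$ to try the opportunities out. The two amounts are equal when $(KL/\delta)^n=T$. They then exceed the statistical error $\sqrt T$ exactly when $\delta KL>1$.

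## 6 The Role of the Number of Experts

An expert may condition on the whole past, so Theorem 2 does not cover experts. Define
$$\theta=\max\left\{0,\ 1-\frac{\ln(1/\delta)}{\ln K}\right\},\qquad \Psi(N,T)=\min\left\{\sqrt{N^\theta/T},\ T^{-\kappa(K)}\right\}.$$

**Theorem 3** *Let $T\ge3$ and $N\ge2$.*

*(i) For every $u$, any $N$ experts and any $M$ selection rules, Agent has a strategy such that*
$$R_T(c,\pi^j|h)\le C(\ln T)^{5/2}\sqrt{\ln(MNT)}\ \Psi(N,T)$$
*for every $q$, every history $h$, each of these rules $c$, and every expert $j$.*

*(ii) Suppose that $u$ depends only on the state and is not constant. There are $N$ experts such that every strategy of Agent has $R_T(1,\pi^j|\varnothing)\ge\Psi(N,T)/(C\ln T)$ for some $q$ and $j$.*

An Agent with $\delta\le1/K$ can therefore consult very many experts at little cost, even though Nature reacts. A more patient one pays a power of their number, until that number is so large that the second term of $\Psi$ takes over. Table 1 gives some values.

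| $\delta$ | $\kappa(KL)$ | $\kappa(K)$ | $\theta$ |
|---|---|---|---|
| 0.25 | 0.500 | 0.500 | 0 |
| 0.50 | 0.333 | 0.500 | 0 |
| 0.75 | 0.172 | 0.293 | 0.585 |
| 0.90 | 0.071 | 0.132 | 0.848 |

Table 1: Exponents for two actions and two states

## 7 Repeated Games

Consider a finite game repeated with perfect monitoring. Each player treats the others' actions as the state. She uses the strategy of Theorem 1 for her own payoffs and discount factor, and need not know those of anyone else.

**Corollary 2** *Almost surely, every limit point of the empirical distribution of the profiles of continuation strategies is a correlated equilibrium of the discounted repeated game, in which each player is told her entire strategy at the outset.*

**Proof.** For each player, Nature's continuation strategy is a continuous function of the other players' continuation strategies. So a limit point for profiles induces a limit point as in Theorem 1, with $\chi$ constant. Condition (1) with $g$ empty is that player's incentive constraint. **End of Proof.**

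The deviations covered are arbitrary repeated-game strategies, and they are evaluated with the opponents' actual reactions. Each player's constraint holds even if the others use different rules.

## 8 Discussion and Conclusion

*Sources of the method.* Switching plans at geometrically distributed times is familiar from reinforcement learning (Kakade and Langford, 2002; Xu, Dong and Van Roy, 2022). Rule (2) reduces to it when all dates are selected. The general rule is a discounted form of weighted reservoir sampling (Chao, 1982). It plays the part that fixed points of trigger deviations play when a finite extensive game is replayed from its root (Celli, Marchesi, Farina and Gatti, 2020).

Our weights combine importance weighting (Auer, Cesa-Bianchi, Freund and Schapire, 2002), nested exponential weights (Martin, Mertikopoulos, Rahier and Zenati, 2022), fixed share (Herbster and Warmuth, 1998) and interleaved learners (Weinberger and Ordentlich, 2002). The use of continuous tests with a fixed point follows Kakade and Foster (2008), and the trembles follow Selten (1975). Bubeck and Munos (2010) find a threshold at $\delta^2K=1$ for planning with a simulator, where experiments cost no payoff.

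*Irreversible mistakes.* Our results compare Agent with what she could achieve from where she stands. They do not protect her from a trap that she had no means of detecting.

*Questions for future research.* The strategy in Theorem 1 comes from a fixed point theorem, and we have no rate for the convergence stated there. The strategies in Theorems 2 and 3 are explicit but depend on $T$. Their exponents are exact for worst-case payoffs, and particular payoff functions may allow faster learning.

## Appendix A: Proofs

We work with losses $\ell_t=1-u_t$. For $\tau\in\Sigma$ let $\tau^\xi$ be the strategy that in each period randomizes uniformly with probability $\xi$ and otherwise follows $\tau$. Coupling the two until the first tremble gives
$$|U(\tau^\xi,q)-U(\tau,q)|\le\sum_{i\ge0}w_i(i+1)\xi=\frac{\xi}{1-\delta}.\tag{4}$$

### A.1 Proof of Proposition 1

Let $I_t$ be the incumbent in period $t$, and let $\mathcal F_t$ be generated by $h_t$ and $I_1,\ldots,I_t$. The weights $\lambda_t$, and hence $e_t$, will be $\mathcal F_{t-1}$-measurable.

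Every action always has positive probability. So each history induces a distribution over past incumbents, and this distribution does not depend on $q$. The rule therefore defines a strategy $p\in\Sigma$, whose continuation after any history is the corresponding mixture of continuations of the rule. Put
$$\tilde G_s(d)=U\big(\pi_d(h_{s-1}),q|h_{s-1}\big)-E\Big[\sum_{i\ge0}w_iu_{s+i}\,\Big|\,\mathcal F_{s-1}\Big].$$
Its conditional expectation given $h_{s-1}$ is the gain $G$. It thus suffices to bound $E\sum_{s\in W}c_d(h_{s-1})\tilde G_s(d)$ for $W=\{t_0,\ldots,t_1\}$, where $t_1=t_0+T-1$. All expectations below are conditional on $\mathcal F_{t_0-1}$.

When a date $s$ is understood, we abbreviate $c_d=c_d(h_{s-1})$, $\sigma_d=\pi_d(h_{s-1})$ and $\rho=q|h_{s-1}$. The proof has four steps.

**Step 1. The weighted gains cancel.** Let $F$ be a function of the play $g$ in periods $s,\ldots,s+i$. It may also depend on $\mathcal F_{s-1}$. Then
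$$E\big[\mathbf 1\{I_{s+i}=(s,d)\}\,e_{s+i}F\,\big|\,\mathcal F_{s-1}\big]=w_i\lambda_s(d)c_d\sum_{|g|=i+1}\sigma_d[g]\rho[g]F(g).\tag{5}$$
Indeed, the probability that $(s,d)$ is appointed, stays through period $s+i$, and produces $g$ is
$$\frac{(1-\delta)\lambda_s(d)c_d}{e_s}\ \prod_{t=s+1}^{s+i}\frac{\delta e_{t-1}}{e_t}\ \sigma_d[g]\rho[g].$$
Here the $e_t$ are evaluated along this realization. Multiplying by $e_{s+i}F(g)$ and summing gives (5). The same telescoping gives, for $t\ge t_0$,
$$E\big[\mathbf 1\{I_t\text{ was appointed before }t_0\}\,e_t\big]\le\delta^{t-t_0+1}.\tag{6}$$

Let $e_t^W=\sum_{s\in W,\,s\le t}w_{t-s}\sum_d\lambda_s(d)c_d(h_{s-1})$. Apply (5) with $F=\ell_{s+i}$ and sum over $s$, $d$ and $i$:
$$E\sum_{s\in W}\sum_d\lambda_s(d)c_d\tilde G_s(d)=E\sum_{t\ge t_0}\ell_t\big(e_t^W-\mathbf 1\{I_t\text{ was appointed in }W\}\,e_t\big).$$
For $t\in W$ we have $e_t^W\le e_t$, so the expected summand is bounded by (6). For $t>t_1$ the summand is at most $e_t^W\le\delta^{t-t_1}$. Hence
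$$E\sum_{s\in W}\sum_d\lambda_s(d)c_d\tilde G_s(d)\le\frac2{1-\delta}.\tag{7}$$

**Step 2. Estimates.** Fix $s$, and let $g_i$ be the realized play in periods $s,\ldots,s+i$, for $0\le i<n$. Put $\nu(g)=\sum_d\lambda_s(d)c_d\sigma_d[g]$. If $I_{s+i}$ was appointed at $s$, then $\nu(g_i)>0$ and we define
$$Y_i(d)=\frac{c_d\,\sigma_d[g_i]}{\nu(g_i)}\,e_{s+i}\ell_{s+i}.$$
Otherwise let $Y_i(d)=0$. The weights will be strictly positive, so $\nu(g)=0$ only if all $c_d$ vanish. Summing (5) over the possible incumbents gives
$$E[Y_i(d)|\mathcal F_{s-1}]=w_ic_d\sum_{|g|=i+1}\sigma_d[g]\rho[g]\,\ell(g),\tag{8}$$
where $\ell(g)$ is the loss in the last period of $g$. It also gives
$$E\big[\max_dY_i(d)\,\big|\,\mathcal F_{s-1}\big]\le w_i\sum_{|g|=i+1}\rho[g]\max_d\sigma_d[g]\le\delta^i\min\{K^{i+1},N\}.\tag{9}$$
The last inequality holds because $\sum_g\rho[g]=K^{i+1}$, while $\sum_g\rho[g]\sigma[g]=1$ for each strategy $\sigma$. By construction, moreover,
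$$\sum_d\lambda_s(d)Y_i(d)\le1.\tag{10}$$

Define
$$z_0(d)=Y_0(d)+(1-c_d)\sum_{i<n}w_i\ell_{s+i},\qquad z_i(d)=Y_i(d)\quad(1\le i<n),$$
and let $Z_s(d)=\sum_{i<n}z_i(d)$. Each $z_i$ is nonnegative, is constant on the cells of $P_i$, and is known by the end of period $s+n-1$.

By (8), $E[Z_s(d)|\mathcal F_{s-1}]$ equals Agent's own expected discounted loss over $n$ periods, minus $c_d$ times the gain from $d$ over those periods. This truncated gain is within $\delta^n$ of $\tilde G_s(d)$. Together with (7), this yields
$$E\sum_{s\in W}c_d\tilde G_s(d)\le E\sum_{s\in W}\big(\lambda_s\cdot Z_s-Z_s(d)\big)+2\delta^nT+\frac2{1-\delta}.\tag{11}$$

**Step 3. The weights.** Arrange the cells in a tree, with root $o$ at level $-1$ and the cells of $P_m$ at level $m$. A *learner* holds a distribution $\varphi(\cdot|v)$ over the children of each inner node $v$, initially uniform. The weight $\lambda(v)$ of a node is the product of these probabilities along the path to it. Agent keeps $n$ learners and takes $\lambda_s$ from learner number $s\bmod n$. She updates that learner after period $s+n-1$, just before it is used again.

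The update is as follows. Let $\eta_m=\sqrt{\Lambda_m/(2B_mT)}$, and set $V=0$ at the leaves. Working upward, for a node $v$ whose children $v'$ are at level $m$, put
$$Q(v')=z_m(v')+V(v'),\qquad V(v)=-\frac1{\eta_m}\ln\sum_{v'}\varphi(v'|v)\exp(-\eta_mQ(v')).$$
If $v$ has $k$ children, the new distribution is
$$\varphi^+(v'|v)=\Big(1-\frac1T\Big)\varphi(v'|v)\exp\big(\eta_m(V(v)-Q(v'))\big)+\frac1{Tk}.\tag{12}$$

**Step 4. The learners' regret.** Let $o=v_{-1},v_0,\ldots,v_{n-1}$ be the path to $d$. At each date,
$$V(o)-Z_s(d)=\sum_m\big(V(v_{m-1})-Q(v_m)\big).$$
By (12),
$$\eta_m\big(V(v_{m-1})-Q(v_m)\big)\le\ln\frac{\varphi^+(v_m|v_{m-1})}{\varphi(v_m|v_{m-1})}+\frac2T.$$
These probabilities always lie in $[1/(T|P_m|),1]$, whatever happened before $t_0$. Telescoping separately for each learner, we obtain
$$\sum_{s\in W}\big(V_s(o)-Z_s(d)\big)\le n\sum_m\frac{\Lambda_m}{\eta_m}.\tag{13}$$

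Next, all $Q$ and $V$ are nonnegative. Jensen's inequality, together with $\ln y\le y-1$ and $\exp(-y)\le1-y+y^2/2$, gives
$$0\le\sum_{v'}\varphi(v'|v)Q(v')-V(v)\le\frac{\eta_m}2\sum_{v'}\varphi(v'|v)Q(v')^2.\tag{14}$$
Multiply by $\lambda_s(v)$ and sum over the inner nodes. The middle expression telescopes, so
$$\lambda_s\cdot Z_s-V_s(o)\le\sum_m\frac{\eta_m}2\sum_{v\in P_m}\lambda_s(v)Q(v)^2.$$
By the left inequality in (14) and induction from the leaves, $Q(v)$ for $v\in P_m$ is at most the $\lambda_s$-average of $\sum_{i\ge m}z_i(d)$ over $d\in v$. Jensen's inequality and (10) now give
$$\sum_{v\in P_m}\lambda_s(v)Q(v)^2\le2\cdot\mathbf 1\{m=0\}+2\sum_d\lambda_s(d)\Big(\sum_{i\ge m}Y_i(d)\Big)^2\le2\cdot\mathbf 1\{m=0\}+2n\sum_{i\ge m}\max_dY_i(d).$$
By (9) and $B_0\ge1$, the expectation of this is at most $4nB_m$. Combining with (13),
$$E\sum_{s\in W}\big(\lambda_s\cdot Z_s-Z_s(d)\big)\le n\sum_m\Big(\frac{\Lambda_m}{\eta_m}+2\eta_mB_mT\Big)\le3n\sum_m\sqrt{\Lambda_mB_mT}.$$
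Substituting into (11) proves (3). **End of Proof.**

### A.2 Proof of Theorems 2(i) and 3(i)

For $x>1$ let $\bar x=\max\{x,1/\delta\}$ and $n(x)=\lceil\ln T/\ln(\bar x/\delta)\rceil$. Since $\kappa(x)=\ln(1/\delta)/\ln(\bar x/\delta)$, the choice $n=n(x)$ gives
$$\delta^n\le T^{-\kappa(x)},\qquad\sum_{i<n}(\delta x)^i\le n(\delta\bar x)^{n-1}\le nT^{1-2\kappa(x)}.\tag{15}$$

*Theorem 2(i).* Let $n=n(KL)$. Consider the pure strategies given by maps $\tau_m:\Omega^m\to A$ for $m<n$. Such a strategy plays $\tau_m(\omega_1,\ldots,\omega_m)$ in its $(m+1)$th period and a fixed action after $n$ periods. Let $D$ consist of all pairs of one of the $M$ selection rules and one such strategy, trembled with $\xi=1/T$. Let a cell of $P_m$ fix the selection rule and $\tau_0,\ldots,\tau_m$. Then $\ln|P_m|\le\ln M+2L^m\ln K$, and by (15),
$$\Lambda_mB_m\le C\ln(MT)\sum_{i<n}(\delta KL)^i\le Cn\ln(MT)\,T^{1-2\kappa(KL)}.$$
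So (3) gives the claimed bound for the members of $D$.

Over its first $n$ periods, any $\tau\in\Sigma$ is a mixture of these pure strategies, as one sees by drawing all its random choices in advance. The mixture does not depend on Nature. By (4), passing to $\tau$ costs at most $\delta^n+1/((1-\delta)T)$, which is absorbed in the bound.

*Theorem 3(i).* Let $D$ consist of the $MN$ pairs of a selection rule and an expert, trembled with $\xi=1/T$. Let all partitions be into singletons, so that $\Lambda_m\le C\ln(MNT)$.

With $n=n(K)$, (15) gives $B_m\le KnT^{1-2\kappa(K)}$. Then (3) and (4) yield the bound with $T^{-\kappa(K)}$.

Alternatively take $n=\lceil\ln T/(2\ln(1/\delta))\rceil$, so that $\delta^n\le T^{-1/2}$. Since $\delta K^{1-\theta}\le1$,
$$\delta^i\min\{K^i,N\}\le\delta^iK^{i(1-\theta)}N^\theta\le N^\theta.$$
Hence $B_m\le KnN^\theta$, which yields the bound with $\sqrt{N^\theta/T}$. Agent uses the better of the two choices. **End of Proof.**

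### A.3 Proof of Theorem 1

A *test* is a triple $(f,g,\tau)$. Here $f$ belongs to a countable dense set of continuous functions $X\times\Sigma\to[0,1]$, $g$ belongs to $\mathcal H$, and $\tau$ belongs to a countable dense subset of $\Sigma$. Enumerate the tests, and associate with each the continuous function
$$\psi(x,\sigma,\rho)=f(x,\sigma)\,\rho[g]\,\big(U(\tau,\rho|g)-U(\sigma|g,\rho|g)\big).$$

**Step 1. The strategy.** Divide time into epochs $k=1,2,\ldots$ of lengths $T_k=k+2$, and put $\xi_k=1/\ln T_k$. Let $\Sigma^*$ be the set of strategies that give every action probability at least $\xi_k/K$ throughout epoch $k$, for all $k$. This set is nonempty, compact and convex.

Given $\bar p\in\Sigma^*$, define a strategy $\Gamma(\bar p)$ as follows. In epoch $k$ it starts the lottery rule afresh, with $T=T_k$, depth $n(K)$, singleton partitions, and $k+1$ deviations. One deviation selects all dates and randomizes uniformly. The others correspond to the first $k$ tests. The test $(f,g,\tau)$ has the constant plan $\tau^{\xi_k}$ and the selection rule
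$$c(hg)=f\big(\chi(h),\bar p|h\big)\,\frac{(\xi_k/K)^{|g|}}{(\bar p|h)[g]}\tag{16}$$
at the dates of epoch $k$. We set $c=0$ at all other dates and at histories that do not end in $g$. Since $\xi_k$ is decreasing, $c\le1$. All incumbents give each action probability at least $\xi_k/K$, so $\Gamma(\bar p)\in\Sigma^*$.

The map $\Gamma$ is continuous. Each value of (16) is continuous in $\bar p$. The uniform deviation keeps every $\nu(g)$ positive. So, along any fixed history and sequence of incumbents, all weights and lottery probabilities are continuous in $\bar p$. Each coordinate of $\Gamma(\bar p)$ is a ratio of finite sums of products of lottery and action probabilities, with positive denominator.

By the Schauder–Tychonoff theorem, a continuous map from a nonempty compact convex subset of a locally convex space to itself has a fixed point. Let $p=\Gamma(p)$.

**Step 2. One epoch.** Fix $q$ and a test, and take $k$ large. Condition on any history at the start of epoch $k$. By (3) and (15),
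$$E\sum_{t\in\text{epoch }k}c(h_{t-1})G(\tau^{\xi_k}|h_{t-1})\le C(\ln T_k)^3T_k^{1-\kappa(K)}.\tag{17}$$
Here we also used that the restart at the end of the epoch changes Agent's continuation values by at most $\sum_{j\ge1}\delta^j$ in total.

Suppose that $t$ and $t'=t+|g|$ both lie in the epoch, and write $h=h_{t-1}$. The next $|g|$ periods produce $g$ with probability $(p|h)[g]\,(q|h)[g]$. The first factor cancels the denominator in (16), so
$$E\big[c(h_{t'-1})G(\tau^{\xi_k}|h_{t'-1})\,\big|\,h\big]=(\xi_k/K)^{|g|}f(\chi(h),p|h)\,(q|h)[g]\,G(\tau^{\xi_k}|hg).$$
Let $S_k$ be the sum of $\psi(\chi(h_{t-1}),p|h_{t-1},q|h_{t-1})$ over the epoch. Use (4) and (17), and bound by one each of the $|g|$ unmatched terms at either end. This gives
$$ES_k\le(K/\xi_k)^{|g|}\Big(C(\ln T_k)^3T_k^{1-\kappa(K)}+|g|\Big)+|g|+\frac{\xi_kT_k}{1-\delta}=o(T_k),$$
uniformly in the history at the start of the epoch.

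**Step 3. The limit.** Subtracting from each $S_k$ its conditional expectation gives martingale differences bounded by $2T_k$. We have $\sum_kT_k^2/(T_1+\cdots+T_k)^2<\infty$, so the strong law for martingales applies. Since also $T_k=o(T_1+\cdots+T_k)$, almost surely
$$\limsup_{T\to\infty}\int\psi\,d\mu_T\le0$$
for all tests at once. The argument holds from any initial history.

On this event, every limit point $\mu$ has $\int\psi\,d\mu\le0$. By density, this holds for all continuous $f\ge0$. Therefore, for each of the countably many pairs $(g,\tau)$, inequality (1) holds for almost every $(x,\sigma)$. Uniform continuity of $U$ extends it to all $\tau\in\Sigma$. **End of Proof.**

### A.4 Proof of Theorem 3(ii)

Label two actions 0 and 1. Label two states 0 and 1 so that $\gamma=u(1)-u(0)>0$. In this proof and the next, $c_0$ denotes a positive constant that depends only on $K$, $L$, $\delta$ and $\gamma$, and may change from line to line.

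Fix $m\ge0$ with $m+2\le T$, and choose $P=\min\{K^m,N-1\}$ different *passwords* in $A^m$. Divide time into blocks of $m+2$ periods: $m$ spelling periods, a betting period and a payout period. Agent *bets* by choosing action 1 in the betting period. Let
$$B=\Big\lfloor\frac T{m+2}\Big\rfloor,\qquad\Delta=\frac14\min\Big\{1,\sqrt{\frac P{\delta^mB}}\Big\}.$$

The state is 1 outside payout periods. In a payout period it is 0 or 1, and state 1 has probability $1/2$ if there was no bet. Under $q_0$, a bet lowers this probability to $1/2-\Delta$. For a password $\alpha$, the strategy $q_\alpha$ is the same, except that a bet after spelling $\alpha$ raises the probability to $1/2+\Delta$.

Expert 0 always plays 0. Expert $\alpha$ spells $\alpha$, bets exactly when the actions in the current block have spelled $\alpha$, and plays 1 in payout periods. Any further experts are copies. After every history, expert 0 maximizes the expected payoff of each future period against $q_0$, and expert $\alpha$ does so against $q_\alpha$. So their gains are nonnegative period by period.

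Let $J$ be the number of bets in the first $B$ blocks, and let $J_\alpha$ count those made after spelling $\alpha$. Count only the gains at betting periods under $q_0$, and only those at the first period of each block under $q_\alpha$. The respective total regrets $TR_T$ are at least
$$w_1\gamma\Delta\,E_0J\qquad\text{and}\qquad w_{m+1}\gamma\Delta\,(B-E_\alpha J_\alpha).$$

If $E_0J\ge P/(128\Delta^2)$, the first is at least $c_0P/\Delta\ge c_0\delta^m\Delta B$.

Otherwise some $\alpha$ has $E_0J_\alpha\le1/(128\Delta^2)\le B/8$. The relative entropy between Bernoulli distributions with means $1/2-\Delta$ and $1/2+\Delta$ is at most $16\Delta^2$. The chain rule and Pinsker's inequality give
$$E_\alpha J_\alpha\le E_0J_\alpha+B\sqrt{8\Delta^2E_0J_\alpha}\le3B/8.$$
So the second is at least $c_0\delta^m\Delta B$. In both cases, for some strategy of Nature and some expert,
$$TR_T\ge c_0\min\big\{\delta^mB,\ \sqrt{\delta^mPB}\big\}.\tag{18}$$

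With $m=0$ the experts are the constant actions 0 and 1, and (18) gives $R_T\ge c_0T^{-1/2}$. This settles the case $\delta K\le1$.

If $\delta K>1$, take the largest $m$ with $K^m\le N$ and $(K/\delta)^m\le T$. Then $m+2\le T$, $P\ge K^m/2$ and $\delta^mT\ge\sqrt{(\delta K)^mT}$. So (18) gives
$$R_T\ge\frac{c_0}{m+2}\sqrt{(\delta K)^m/T}.$$
By maximality of $m$, we have $(\delta K)^{m+1}\ge\min\{N^\theta,T^{1-2\kappa(K)}\}$. Since $m\le C\ln T$, the claim follows. **End of Proof.**

### A.5 Proof of Theorem 2(ii)

If $\delta KL\le1$, use (18) with $m=0$, where the experts are constant actions and hence constant plans. Suppose now that $\delta KL>1$, and keep the labels of A.4.

Let $n=\lceil\ln T/\ln(KL/\delta)\rceil$ and $r=\lceil\log_2(4n)\rceil$. Let $\mathcal Z$ be the set of strings in $\Omega^n$ that do not contain $r$ consecutive zeros. A union bound gives $|\mathcal Z|\ge L^n/2$.

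**Nature.** Fix a secret bit $\zeta(\alpha,z)$ for each pair $(\alpha,z)\in A^n\times\mathcal Z$. Divide time into blocks of $b=r+n+5$ periods, arranged as follows.

1. There are $r$ periods with state 0, called the *marker*, and then one period with state 1.
2. In the next $n$ periods the states form a string $z$ drawn uniformly from $\mathcal Z$, independently of everything else. Call Agent's actions in these periods $\alpha$.
3. In the next period the state is 1. Agent's *guess* is 1 if she plays 1, and 0 otherwise.
4. In the next period the state is 1. Agent *bets* on $(\alpha,z)$ if she plays 1. The bet is *valid* if she has never bet on this pair before.
5. Next comes the payout period. After a valid bet, the state is 1 if the guess equals $\zeta(\alpha,z)$ and 0 otherwise. Without a valid bet, it is 1 with probability $2/3$ and 0 otherwise.
6. In the last period the state is 1.

Define the *bonus* $\beta_t$ as $\gamma/3$ in a payout period after a valid bet with a correct guess, $-2\gamma/3$ after a valid bet with a wrong guess, and 0 in all other cases. Conditional on any history that can occur, expected future payoffs equal expected bonuses plus terms that do not depend on future actions. Moreover, $\beta_t$ is determined by $h_{t-1}$. Hence
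$$G(\tau|h_{t-1})=\sum_{i\ge1}w_i\big(E^\tau[\beta_{t+i}|h_{t-1}]-E^p[\beta_{t+i}|h_{t-1}]\big).\tag{19}$$

**The alternative strategy.** For $\alpha\in A^n$ let $\tau_\alpha$ play 0 until it has itself observed $r$ consecutive states 0. It then plays 0 once more, plays $\alpha$ while observing $z$, guesses $\zeta(\alpha,z)$, bets, and plays 0 forever after.

Runs of $r$ zeros occur only as markers. So, whenever it is started, $\tau_\alpha$ bets only with a correct guess. All its bonuses in (19) are therefore nonnegative.

**The regret.** Draw $\alpha$ and all secret bits uniformly and independently, and take expectations over these draws as well. Let $\bar J$ be the expected number of valid bets that Agent makes in the first $T$ periods.

A secret bit has no effect on play before the valid bet on its pair. So each of Agent's valid bets has expected bonus $-\gamma/6$, and $E\beta_t\le0$ for every $t$. Summing (19) over $t\le T$ and keeping only $i=1$, the terms for $p$ contribute at least $w_1\gamma\bar J/6$.

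For the terms for $\tau_\alpha$, keep only the first date of each block. There are at least $T/b$ such dates. Started there, $\tau_\alpha$ earns the bonus $\gamma/3$ with delay $b-2$, unless Agent has already bet on $(\alpha,z)$. This pair is uniform and independent of the past, so that event has probability at most $2\bar J/(KL)^n$. Therefore
$$E\big[TR_T(1,\tau_\alpha|\varnothing)\big]\ge\frac{w_1\gamma\bar J}6+\frac Tb\cdot\frac{w_{b-2}\gamma}3\max\Big\{0,\ 1-\frac{2\bar J}{(KL)^n}\Big\}.$$
According as $\bar J$ is above or below $(KL)^n/4$, the right side is at least $c_0(KL)^n$ or at least $c_0T\delta^{n+r}/b$.

By the choice of $n$, we have $(KL)^n\ge T^{1-\kappa(KL)}$ and $\delta^n\ge\delta T^{-\kappa(KL)}$. By the choice of $r$, we have $\delta^r/b\ge c_0(\ln T)^{-C}$. So the claimed bound holds on average over $(\zeta,\alpha)$, and hence for some realization of them. **End of Proof.**
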